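# Characterizing the Risk of Noise-Augmented Training for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing is usually applied to a base classifier trained on noisy data. Pal and Sulam (2023) studied the resulting risk as a function of the training noise and the smoothing noise. They bounded it from above, gave distributions on which training noise hurts and others on which it helps, and related the difference to an *interference distance*. In this work we determine which functions can occur. For Gaussian noise and binary labels, a continuous function is a uniform limit of risks of smoothed, noise-trained Bayes classifiers if and only if it satisfies one explicit inequality. The only parameter of the inequality is a bound on the average share of votes cast for the losing class. Every function that it allows is approached by data with interference distance of order $\sqrt d$. If the votes may be nearly tied, every continuous function occurs, already on the real line. Finally, on uniformly distributed one-dimensional data, an arbitrarily small change to periodic stripes can make the risk follow any prescribed curve in the training noise.

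## 1 Introduction

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) classifies an input by a majority vote of a base classifier over noisy copies of that input. The size of the majority certifies a radius within which the prediction cannot change. To keep the vote accurate, the base classifier is itself trained with noise. The method therefore has two parameters: the augmentation strength $\alpha$ and the smoothing strength $\beta$.

Pal and Sulam (2023) proposed to study the excess risk $\Delta_{\alpha,\beta}$ of this procedure as a function of both. They proved an upper bound that increases in $\alpha$ and $\beta$. They showed that augmentation hurts on some distributions whose positive regions are far apart, and helps on some whose positive regions are close. They also observed that the best $\alpha$ need not equal $\beta$.

How far can such results be taken? Must the risk be monotone in $\alpha$, or at least unimodal? How much can be gained from $\alpha\ne\beta$? Can the distances between regions, or a sample of the data, tell us whether to augment? We answer these questions by describing all possible risk surfaces.

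Our contributions are the following.

1. We prove that one inequality is the only constraint on the risk surface, at every level of confidence of the vote. In particular, if on average at most a share $u$ of the votes goes to the losing class, the largest possible gain from $\alpha\neq\beta$ is $2u$.
2. We realize every allowed surface with positive regions that are equal balls at mutual distance of order $\sqrt d$. Separation of this order therefore implies no further inequality.
3. We show that without a confidence requirement every surface occurs in dimension one, together with any prescribed risk for unaugmented training.
4. We show that, for fixed $\beta$, every curve in $\alpha$ occurs for uniform data with almost periodic labels. Consequently, no fixed number of samples suffices to decide whether augmentation helps.

Section 2 sets up the problem. Section 3 states the results informally, and Section 4 states them precisely. Section 5 discusses earlier work and Section 6 concludes. The constructions and their proofs are in the appendices.

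## 2 Preliminaries and Setup

A *problem* is a law of $(X,Y)$ on $\mathbb R^d\times\{\pm1\}$, together with a version $h:\mathbb R^d\to[0,1]$ of $\mathbb P(Y=1\mid X=x)$. Its lower and upper *interference distances* are the smallest and largest distances between distinct components of $\{h\ge 1/2\}$.

We use Gaussian noise and index it by the variances $a=\alpha^2$ and $b=\beta^2$. These range over $J=[a_0,1]$, where $a_0\in(0,1)$ is fixed. Up to scaling, this covers every compact range of positive noise levels. Let $G_t$ be the density of $\mathcal N(0,tI)$, and let $X_t=X+\sqrt t\,Z$ for an independent standard Gaussian $Z$. We set $\operatorname{sgn}0=1$.

**Training.** Define the signed measure $\mu(E)=\mathbb E[Y\mathbb 1_E(X)]$. The Bayes classifier for the augmented data $(X_a,Y)$ is
$$f_a=\operatorname{sgn}(\mu*G_a),$$
and we call $\mu*G_a$ its *score*. Without augmentation the classifier is $f_0=\operatorname{sgn}(2h-1)$. This is the *Bayes model*, and it is our default.

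Pal and Sulam use the score $(2h-1)*G_a$, which we call the *convolution model*. The two agree for a flat marginal $p_X$ but differ in general, because the noisy posterior is $((hp_X)*G_a)/(p_X*G_a)$. Our one-dimensional results hold in both models.

**Smoothing.** The *vote* is $V_{a,b}=f_a*G_b\in[-1,1]$, and the *margin* is $M_{a,b}=YV_{a,b}(X)$. We define the risk and the *dissent* by
$$R(a,b)=\mathbb P\big(\operatorname{sgn}V_{a,b}(X)\ne Y\big),\qquad U(a,b)=\tfrac12\,\mathbb E\big[1-|M_{a,b}|\big].$$
The examples in our theorems have deterministic labels, so for them $R(\alpha^2,\beta^2)$ is the excess risk $\Delta_{\alpha,\beta}$.

The dissent lies in $[0,1/2]$. It is the average share of the losing side, and it can be estimated without labels. If $r(x)$ is the certified radius of Cohen et al. (2019) and $\Phi$ is the standard Gaussian CDF, then $U=\mathbb E\,\Phi(-r(X)/\beta)$. Dissent tending to zero thus means certified radii tending to infinity in probability.

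Bayes optimality gives an elementary constraint.

**Proposition 2.1.** *For every problem and all $a,b,t\in J$ with $t\le b$,*
$$R(t,t)\le\min\{R(a,b),\,1-R(a,b)\}+U(a,b)+U(t,t).$$

*Proof.* Let $L(a,b)=\mathbb P(f_a(X_b)\ne Y)=\frac12\mathbb E[1-M_{a,b}]$. The error indicator of the smoothed classifier differs from $(1-M_{a,b})/2$ by $(1-|M_{a,b}|)/2$. Hence $|R-L|\le U$.

Given $X_t$, we may add independent noise of variance $b-t$ and then apply $f_a$ or $-f_a$. These rules have risks $L(a,b)$ and $1-L(a,b)$. Neither can be smaller than the Bayes risk $L(t,t)$. ∎

## 3 Main Results

Our first result says that Proposition 2.1 is all that is true in general.

**Theorem 3.1 (One inequality is the only constraint; informal).** *A continuous function $F$ is a limit of risk surfaces with dissent at most $u$ if and only if $F(t,t)\le\min\{F(a,b),1-F(a,b)\}+2u$ whenever $t\le b$. This remains true for problems with interference distance of order $\sqrt d$.*

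The difficulty is that a single distribution must produce the whole surface. The scores $\mu*G_a$ all belong to one solution of the heat equation, so the score at one noise level determines all the others. The theorem shows that almost none of this rigidity survives in the risk.

At $u=0$, matched training is optimal and its risk is nondecreasing in the noise. At $u=1/2$ the inequality is vacuous, and then high dimension is not needed.

**Theorem 3.2 (Every surface occurs on the line; informal).** *Any continuous risk surface, together with any continuous risk curve for $\alpha=0$, is approached by one-dimensional problems.*

Both constructions use rare examples to steer the trained classifier. Our last result needs none.

**Theorem 3.3 (Every curve occurs for uniform stripes; informal).** *For fixed $\beta$, any continuous risk curve in $\alpha$ is approached by uniform data on an interval, labelled by stripes of almost equal width.*

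## 4 Detailed Results

### 4.1 Large Separation Regime

Let $c=e^{-88/a_0}$. We have not optimized this constant. Call a problem in $\mathbb R^d$ *separated* if:

- $X$ has finite support, with all pairwise distances in $[c\sqrt d,\,2\sqrt d]$;
- $Y$ is a function of $X$;
- $h$ is the indicator of the union of the balls of radius $c\sqrt d/4$ around the positive points.

Any two positive regions are then at distance at least $c\sqrt d/2$, a fixed fraction of the diameter of the data.

**Theorem 4.1.** *Let $u\in[0,1/2]$ and let $F:J^2\to[0,1]$ be continuous. The following are equivalent.*

1. *For every $\varepsilon>0$, some problem in some dimension has $|R-F|\le\varepsilon$ and $U\le u+\varepsilon$ on $J^2$.*
2. *For all $a,b,t\in J$ with $t\le b$,*
$$F(t,t)\le\min\{F(a,b),\,1-F(a,b)\}+2u.\tag{1}$$
3. *For every $\varepsilon>0$ and all sufficiently large $d$, some separated problem in $\mathbb R^d$ has $|R-F|\le\varepsilon$ and $U\le u+\varepsilon$ on $J^2$.*

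The proof is in Appendix C. Its main device is a set of extra coordinates in which the training and smoothing noise jointly determine which mixture component dominates the score. Each rare component then installs a classifier of our choice near one point $(a,b)$.

Three choices of $F$ illustrate the theorem.

- **No shape constraint.** For any continuous $g:J\to[0,1]$, the function $|g(a)-g(b)|$ satisfies (1) with $u=0$. So the risk can oscillate between nearly $0$ and nearly $1$ any number of times as $\alpha$ grows, even with almost unanimous votes.
- **No tolerance to mismatch.** For any $K>0$, the function $\min\{1,K|a-b|\}$ satisfies (1) with $u=0$. Matched training is then almost perfect, while a mismatch of $1/K$ in either direction gives confident errors on almost all inputs.
- **The exact gain from mismatch.** The function $\max\{0,2u-K|a-b|\}$ satisfies (1). So the bound $R(b,b)-R(a,b)\le 2u$ from Proposition 2.1 is sharp.

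When $u=0$ the certified radii tend to infinity. The certified risk and the adversarial risk at any fixed radius then also converge to $F$.

The order $\sqrt d$ of the separation cannot be increased. If support points are $3\sqrt d$ apart, the nearest-point rule has vanishing error on $X_b$, which forces $R(b,b)\le2L(b,b)\to0$. Theorem 4.1 does not contradict the large-separation example of Pal and Sulam, in which the separation exceeds the entire radius of a bounded noise.

Growing dimension is also necessary when $u=0$.

**Proposition 4.2.** *If a problem in $\mathbb R^d$ has $U\le u$ on $J^2$, then*
$$|R(a,b)-R(a,b')|\le4u\,\big\lceil\sqrt d\,|\log(b'/b)|\big\rceil .$$

*Proof.* By chaining, we may assume $0\le x=\log(b'/b)\le d^{-1/2}$. Then $\mathrm{KL}(G_b\|G_{b'})=\frac d2(e^{-x}-1+x)\le\frac14$, and Pinsker's inequality gives $|V_{a,b}-V_{a,b'}|\le1$. Where the two predictions differ, the two losing shares therefore sum to at least $1/2$. By Markov's inequality, this has probability at most $4u$. ∎

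A nonconstant $F$ satisfying (1) with $u=0$ must depend on $b$. Realizing it to accuracy $\varepsilon$ in Theorem 4.1 thus requires $d=\Omega_F(\varepsilon^{-2})$.

### 4.2 Small Separation Regime

We now turn to finely interleaved labels on the line. These results include the unaugmented classifier, and both hold simultaneously in the Bayes model and the convolution model.

**Theorem 4.3.** *Let $F:(\{0\}\cup J)\times J\to[0,1]$ be continuous and let $\varepsilon>0$. There is a problem on $\mathbb R$ with bounded support, with $h$ the indicator of a finite union of bounded intervals, such that $|R-F|\le\varepsilon$ on $(\{0\}\cup J)\times J$.*

**Theorem 4.4.** *For every $\varepsilon>0$ there is $T>0$ with the following property. Let $b\in J$ and let $F:\{0\}\cup J\to[0,1]$ be continuous. For all sufficiently small $\zeta>0$ there is a problem such that:*

1. *$X$ is uniform on $[0,T/\zeta]$, and $h=0$ outside this interval;*
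2. *$Y$ alternates between consecutive intervals, each of which, except the first and the last, has length in $[(1-\varepsilon)\zeta,(1+\varepsilon)\zeta]$;*
3. *$\mathbb P\big(Y\ne\operatorname{sgn}\sin(\pi X/\zeta)\big)\le\varepsilon$;*
4. *$|R(a,b)-F(a)|\le\varepsilon$ for all $a\in\{0\}\cup J$.*

The proofs are in Appendices B and D. For Theorem 4.4 we give the stripes a slowly varying analytic phase $\phi$. In suitable units, convolving with variance $t$ and thresholding replaces $\phi(x)$ by approximately $\operatorname{Re}\phi(x+it)$. The labels depend on $\phi$ on the real axis, while the predictions depend on $\phi$ off it. Runge's theorem lets us prescribe the two almost independently.

Pal and Sulam ask whether one can tell in advance if augmentation is needed. Without further assumptions, samples cannot do so.

**Corollary 4.5.** *For every $n\ge1$ and $b\in J$, there are two problems with the same uniform marginal on an interval whose $n$-sample laws are within $0.02$ in total variation, and which behave as follows. In the first, every $a\in J$ lowers the risk from $R(0,b)\ge0.99$ to at most $0.01$. In the second, every $a\in J$ raises it from $R(0,b)\le0.01$ to at least $0.99$.*

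*Proof.* Apply Theorem 4.4 to $F=\mathbb 1_{\{0\}}$ and $F=\mathbb 1_J$, with $\varepsilon=0.01/n$ and a common $\zeta$. The two labels differ with probability at most $2\varepsilon$. ∎

**Inexact learning.** Suppose that the classifier trained at level $t$ exceeds the Bayes risk of $(X_t,Y)$ by $e$. The proof of Proposition 2.1 gives the same inequality with $e$ added on the right, whatever classifier is used at level $a$. On a binary task, a measured gain from $\alpha\ne\beta$ larger than the sum of the two dissents therefore shows that the matched model is not Bayes optimal for its own training distribution.

## 5 Related Work

The closest work is Pal and Sulam (2023), which introduced $\Delta_{\alpha,\beta}$ and the interference distance. Their examples exhibit each sign of $\Delta_{\alpha,\beta}-\Delta_{0,\beta}$, whereas we prescribe the whole function. Mohapatra et al. (2021) study the shrinkage of decision regions. They also give a three-point distribution in which a rare atom moves the noise-trained Bayes classifier so far that almost all of one class is lost after smoothing. Our use of rare components develops that idea. Gao et al. (2020) show that strong augmentation reduces the set of realizable hypotheses, and Cohen et al. (2019) compare training noise levels experimentally. We know of no earlier characterization of the attainable risks.

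Prescribed risk curves have been studied elsewhere, notably by Chen et al. (2021) for linear regression as the number of features grows. Proposition 2.1 is a variant of the familiar comparison between a majority vote and its randomized classifier (see Germain et al., 2015). Our contribution is its converse.

Several of our tools are classical. The base problem in Appendix C uses the detection threshold for a sparse Gaussian mean (Ingster, 1997; Donoho and Jin, 2004). Lemma A.3 is a soft-covering argument in the style of Wyner (1975). The near-singularity of high-dimensional Gaussians with different variances was applied to smoothing by Súkeník et al. (2022). Runge approximation for the heat equation goes back to Jones (1975), and Enciso et al. (2019) used it to prescribe the motion of hot spots. The power series in Appendix B is standard in the control of the heat equation (Laroche et al., 2000). Repeated convolution and thresholding is the scheme of Merriman et al. (1994).

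## 6 Conclusion, Limitations and Future Work

We return to the questions of Section 1. The risk need not be monotone or unimodal in the augmentation strength. The largest gain from mismatched noise is twice the dissent. An interference distance of order $\sqrt d$ is compatible with every allowed surface, and no fixed sample size decides whether augmentation helps. Stronger conclusions require further assumptions on the data or the learner.

Our results concern Gaussian noise, two classes and population-level training. The examples are worst-case constructions. Theorems 4.1 and 4.3 use components of very small mass, and the votes in Theorem 4.4 are almost tied. We do not claim that natural data or trained networks behave in this way. It remains open to find the dimension needed for a given accuracy, and to characterize certified risk at a positive radius when $u>0$.

## A Approximation Tools

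**Runge's theorem.** If $K\subset\mathbb C$ is compact with connected complement, every function holomorphic near $K$ is a uniform limit of polynomials on $K$. We apply this to finite disjoint unions of compact convex sets. Our sets and functions are symmetric under conjugation, so averaging $p(z)$ with $\overline{p(\bar z)}$ makes the polynomials real.

**Blocks.** A *block family* is a nonempty finite family of disjoint closed intervals. For $\delta>0$ and $1\le j\le N$, let $E_j^\delta$ be the set of reals at distance at least $\delta/(4N)$ from $\delta(\mathbb Z+j/N)$. For small $\delta$, this set cuts a given compact interval into a block family with lengths less than $\delta$. Each real number lies outside at most one of $E_1^\delta,\dots,E_N^\delta$.

**Comparing problems.** Let $D(P,P')$ be the supremum over $(a,b)\in J^2$ of the Wasserstein-1 distance between the laws of the two margins. Say that $P$ *fits $F$ within $\varepsilon$* if, for some $\gamma>0$ and all $(a,b)$,
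$$\mathbb P(M_{a,b}\le-\gamma)\ge F(a,b)-\varepsilon,\qquad \mathbb P(M_{a,b}\ge\gamma)\ge1-F(a,b)-\varepsilon .$$
This implies $|R-F|\le\varepsilon$. If also $D(P,P')\le\gamma\varepsilon/2$, then $P'$ fits $F$ within $2\varepsilon$, by Markov's inequality. The dissents of two problems differ by at most $D(P,P')/2$.

**Lemma A.1 (Stability).** *Let $J'\subseteq J$ be compact. Let $w_a(x)$ be continuous in $(x,a)\in\mathbb R^d\times J'$, with $w_a\ne0$ almost everywhere for each $a$. For any random vector $X$ and $\eta>0$, there are a ball $\Omega$ and $\gamma>0$ such that*
$$\mathbb P\big(X_b\in\Omega,\ |w_a(X_b)|\ge\gamma\big)\ge1-\eta\qquad(a\in J',\ b\in J).$$
*Hence, if $w^n\to w$ uniformly on compact sets, then $\mathbb P(\operatorname{sgn}w^n_a(X_b)\ne\operatorname{sgn}w_a(X_b))\to0$ uniformly in $a,b$.*

*Proof.* Choose $\Omega$ with $\mathbb P(X_b\notin\Omega)\le\eta/2$ for all $b$. If no $\gamma$ works, there is a sequence $(a_n,b_n)\to(a,b)$ with $\mathbb P(|w_{a_n}(X_{b_n})|<1/n)\ge\eta/2$. But $w_{a_n}(X_{b_n})\to w_a(X_b)\ne0$ almost surely, a contradiction. ∎

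The lemma applies to the score whenever $\mu\ne0$, because $\mu*G_a$ is then a nonzero real-analytic function.

**Lemma A.2 (Mixing).** *Let $P_1,\dots,P_N$ be problems with $\mu_j\ne0$, and let $\lambda_j>0$ sum to one. Pad the inputs with zeros to a common dimension, translate $P_j$ by $j\Gamma e_1$, and mix with weights $\lambda_j$. As $\Gamma\to\infty$, the law of $M_{a,b}$ converges to the corresponding mixture of margin laws, in Wasserstein-1 distance and uniformly on $J^2$. For large $\Gamma$ the mixture has $\mu\ne0$.*

*Proof.* Padding multiplies a score by a positive function, so it leaves the margins unchanged. In coordinates centered at $j\Gamma e_1$, the score of the mixture converges to $\lambda_j\,\mu_j*G_a$ uniformly on compact sets. Apply Lemma A.1 to each component. ∎

**Lemma A.3 (Separation).** *Let $P$ have $\mu\ne0$ and let $\varepsilon>0$. For all large $d$ there is a separated problem $P'$ in $\mathbb R^d$ with $D(P,P')\le\varepsilon$.*

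*Proof.* Approximate $X$ almost surely by finitely valued functions of $X$. The scores converge uniformly, and all votes are bounded and $a_0^{-1/2}$-Lipschitz. By Lemma A.1 the problems converge in $D$. We may thus assume that $P$ has atoms $(x_j,y_j)$ of mass $p_j$, for $j\le N$, with $x_j\in\mathbb R^{d_0}$.

Put $k=d-d_0$, $C=8/a_0$ and $n=\lceil e^{5Ck}\rceil$. Draw independent uniform points $\xi_{ji}\in[0,1]^k$ for $j\le N$ and $i\le n$. Let $P'$ give mass $p_j/n$ and label $y_j$ to $(x_j,\xi_{ji})$.

**Distances.** A ball of radius $2c\sqrt k$ has volume at most $(2c\sqrt{2\pi e})^k\le(9c)^k$. Since $c=e^{-11C}$, we have $(Nn)^2(9c)^k\to0$. With probability tending to one, all pairwise distances therefore exceed $2c\sqrt k$. For large $d$ they then lie in $[c\sqrt d,2\sqrt d]$.

**Scores.** For $|z|\le3\sqrt k$ and $a\in J$, let
$$q_j(z,a)=\frac1n\sum_ie^{-|z-\xi_{ji}|^2/2a}.$$
Its mean $q(z,a)$ does not depend on $j$. Each summand lies in $[e^{-Ck},1]$ and is Lipschitz in $(z,a)$, with a constant depending only on $a_0$. Hoeffding's inequality gives
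$$\mathbb P\big(|q_j-q|>e^{-2Ck}\big)\le2\exp(-2e^{Ck}).$$
A net of mesh $e^{-2Ck}$ has $e^{O(k^2)}$ points. A union bound therefore gives $q_j/q=1+O(e^{-Ck})$ uniformly, with probability tending to one.

Fix points with both properties. For $|z|\le3\sqrt k$, the new score at $(x,z)$ is a positive multiple of
$$\sum_jp_jy_jG_a(x-x_j)\,\frac{q_j(z,a)}{q(z,a)}=(\mu*G_a)(x)+o(1).$$
The last $k$ coordinates of a noisy input have norm at most $3\sqrt k$ with probability $1-o(1)$. Lemma A.1 now gives $D(P,P')\to0$. ∎

## B Proof of Theorem 4.3

A *pattern* is an odd $\{\pm1\}$-valued function on $\mathbb R\setminus\{0\}$ with finitely many jumps. Every odd measurable $g$ with $|g|\le1$ is a weak-* limit of patterns: divide $[0,n]$ into intervals of length $1/n$ and match the integral of $g$ on each. We may also prescribe the sign immediately to the right of $0$. Since the sequence is bounded, the convergence is uniform on compact sets of test functions in $L^1$.

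**Lemma B.1.** *For each block family $\mathcal B$ in $J$ there is $\tau>0$ with the following property. Let $\mathcal A$ be a block family in $J$ with lengths at most $\tau$. Let signs $s_{AB}$ and $s_A$ be given for $A\in\mathcal A$ and $B\in\mathcal B$, and let $\eta\in(0,1)$. Then there are $\gamma>0$ and a boundedly supported problem on $\mathbb R$, with $\mu\ne0$ and $2h-1$ a pattern, such that with probability at least $1-\eta$, in both models,*
$$s_{AB}M_{t,b}\ge\gamma\quad\text{and}\quad s_AM_{0,t}\ge\gamma\qquad(t\in A\in\mathcal A,\ b\in B\in\mathcal B).$$

*Proof.* Write $I_b(g)=\mathbb E[Zg(\sqrt bZ)]=\sqrt b\,(g*G_b)'(0)$.

**One block.** We have
$$I_b\big(\operatorname{sgn}(x)\mathbb 1_{|x|>r}\big)=\sqrt{2/\pi}\;e^{-r^2/2b}.$$
Taking $r^2=0,2,4,\dots$ gives all powers of $e^{-1/b}$, whose span is dense in $C(J)$. So for any signs $(s_B)$ there is a bounded odd $g$ with $s_BI_b(g)>0$ for all $b\in B\in\mathcal B$.

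After scaling, we may replace $g$ by a pattern with any chosen sign $s$ just to the right of $0$. This pattern is almost everywhere the sign of $p(x)=sx\prod_i(r_i^2-x^2)$, where the $r_i$ are its positive jumps. Thus $sp'(0)>0$ and $s_BI_b(\operatorname{sgn}p)>0$.

By dominated convergence, these inequalities persist for $p*G_t$ when $0<t\le\tau$. There are finitely many choices of signs, so one $\tau$ serves for all. Choosing the signs that belong to $A$ and shifting time by $\min A$, we obtain a polynomial solution $w_A$ of $\partial_tw=\frac12\partial_x^2w$. It is odd in $x$ and satisfies
$$s_A\,\partial_xw(0,t)>0,\qquad s_{AB}\,I_b(\operatorname{sgn}w(\cdot,t))>0\qquad(t\in A,\ b\in B\in\mathcal B).\tag{2}$$

Call a smooth function $w$, odd and analytic in $x$, *good* if it satisfies (2) for every $A\in\mathcal A$. The quantities in (2) are continuous in $(t,b)$, so they are bounded away from zero. By Lemma A.1 with $X=0$ and the Cauchy–Schwarz inequality, they remain so under small locally uniform perturbations of $w$ and $\partial_xw$.

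**Joining the blocks.** Comparing coefficients shows that the odd polynomial solutions of the heat equation are exactly
$$w[g](x,t)=\sum_{k\ge0}\frac{2^kx^{2k+1}}{(2k+1)!}\,g^{(k)}(t),$$
where $g$ is a polynomial. Write $w_A=w[g_A]$. Choose $r>0$ so that the closed complex $r$-neighborhoods of the blocks $A$ are disjoint. Runge's theorem gives real polynomials $g_n$ within $1/n$ of $g_A$ on the neighborhood of $A$, for every $A$.

Cauchy's estimate gives $|g_n^{(k)}-g_A^{(k)}|\le k!\,r^{-k}/n$ on $A$. The series $\sum_k(2/r)^kk!\,x^{2k+1}/(2k+1)!$ is entire. Hence $w[g_n]\to w_A$ locally uniformly on $\mathbb R\times A$, together with the $x$-derivative. So $w[g_n]$ is good for some $n$. It equals $q*G_t$ for the odd polynomial $q=w[g_n](\cdot,0)$.

**The data.** Truncate $q$ to a large symmetric interval, scale it into $[-1,1]$, and approximate it by a pattern. This gives a pattern $\sigma$, positive just to the right of $0$, such that $\sigma*G_t$ is good. For large $K$, the function $(\sigma\mathbb 1_{[-K,K]})*G_t$ is also good.

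Let $X$ be uniform on $[-K,K]$ with probability $\eta$, and uniform on $\{\pm x_0\}$ otherwise. Put $Y=\sigma(X)$ and $2h-1=\sigma$. The convolution score is $\sigma*G_t$, and this is also the vote $V_{0,t}$. For small $x_0>0$ the Bayes score is
$$\frac\eta{2K}(\sigma\mathbb 1_{[-K,K]})*G_t+\frac{1-\eta}2\big[G_t(\cdot-x_0)-G_t(\cdot+x_0)\big].$$
The second term and its derivative tend uniformly to zero as $x_0\to0$. So there is $\kappa>0$ such that, for all small $x_0$ and in both models,
$$s_{AB}V_{t,b}'(0)\ge\kappa,\qquad s_AV_{0,t}'(0)\ge\kappa\qquad(t\in A,\ b\in B).$$
These votes are odd and satisfy $|V''|\le2/a_0$. The margin at either atom is $V(x_0)$. For small $x_0$, it has the required sign and size at least $\gamma=\kappa x_0/2$. ∎

**Proof of Theorem 4.3.** Fix $N$. Choose a small $\delta$ such that $F$ changes by at most $1/N$ when each argument moves by at most $\delta$. Let $\mathcal B_j$ be the blocks of $E_j^\delta\cap J$, and let $\tau_j$ be given by Lemma B.1. Let $\mathcal A_j$ be the blocks of $E_j^{\delta'}\cap J$, where $\delta'=\min\{\delta,\tau_1,\dots,\tau_N\}$.

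Build $P_j$ from Lemma B.1 with $\eta=1/N$ and
$$s_{AB}=-1\iff F(\min A,\min B)\ge j/N,\qquad s_A=-1\iff F(0,\min A)\ge j/N.$$
Fix $(a,b)$, allowing $a=0$. For all but $O(1)$ indices $j$, the lemma prescribes the sign of the margin at $(a,b)$, and this sign is negative exactly when $j/N\le F(a,b)$.

Mix the $P_j$ with equal weights as in Lemma A.2. Set $h(x)=h_j(x-j\Gamma)$ for $|x-j\Gamma|<\Gamma/2$, and $h=0$ elsewhere. In coordinates centered at $j\Gamma$, the function $h$ equals $h_j$ on an interval that grows to $\mathbb R$. So the proof of Lemma A.2 also covers $a=0$ and the convolution model. For large $\Gamma$ the mixture fits $F$ within $O(1/N)$ in both models, and has $\mu\ne0$. ∎

## C Proof of Theorem 4.1

We first construct problems with prescribed, almost unanimous votes.

**Lemma C.1.** *Let $\mathcal B$ be a block family in $J$, and let $b_*>0$ lie in no block. Call a block* live *if it lies below $b_*$, and* dead *otherwise. Let signs $s_{AB}$ be given for $A\in\mathcal B$ and live $B$, with $s_{BB}=1$. For each $\eta\in(0,1/7)$ there is a problem with $\mu\ne0$ and $|\mathbb EY|\le2\eta$ such that, for $a\in A$ and $b\in B$,*
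$$\mathbb E|M_{a,b}-s_{AB}|\le14\eta\ \text{ if $B$ is live},\qquad \mathbb E|M_{a,b}-Y|\le14\eta\ \text{ if $B$ is dead}.$$

*Proof.* Choose $0<b_-<b'<b_*<b_+$ so that no block meets $[b_-,b_+]$.

**A base problem.** In $\mathbb R^n$, let $(X,Y)=(0,1)$ with probability $(1+\eta)/2$. Otherwise let $(X,Y)=(\rho e_i,-1)$, where $i$ is uniform and $\rho^2=2b_*\log n$. Denote the signed measure by $\mu^0$ and the Bayes classifiers by $f^0_a$.

Let $\lambda=\sqrt{2b'\log n}$ and $H(z)=1-\sum_in^{z_i-\lambda}$. Then $H>0$ if $\max_iz_i<\lambda-1$, and $H<0$ if $\max_iz_i>\lambda$. For $b\le b_-$ and large $n$,
$$\mathbb P(\operatorname{sgn}H(X_b)\ne Y)\le ne^{-(\lambda-1)^2/2b_-}+e^{-(\rho-\lambda)^2/2b_-}\le\eta.\tag{3}$$
The Bayes classifier $f_b^0$ then also has error at most $\eta$ on $X_b$.

Now let $b\ge b_+$, and let $\pi_\pm$ be the class-conditional densities of $X_b$. We have $\pi_-/\pi_+=\frac1n\sum_iW_i$, where $W_i=e^{\rho z_i/b-\rho^2/2b}$. Under $\pi_+$ the $W_i$ are independent, with mean one and $\mathbb EW_i^p=n^{p(p-1)b_*/b}$.

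The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for independent centered $\xi_i$ and $1\le p\le2$. Fixing $1<p<\min\{2,b_+/b_*\}$, we get
$$\|\pi_+-\pi_-\|_1^p\le4n^{(p-1)(pb_*/b_+-1)}\to0.$$
Where $f^0_b=-1$ we have $\eta(\pi_++\pi_-)\le\pi_--\pi_+$. Hence $\mathbb P(f_b^0(X_b)=-1)\le\eta$ for large $n$.

Fix such an $n$. Define the target classifiers $g_{AB}=s_{AB}\operatorname{sgn}H$ for live $B$, and $g_{AB}\equiv1$ for dead $B$. In both cases,
$$\mathbb P\big(f_b^0(X_b)\ne g_{BB}(X_b)\big)\le2\eta\qquad(b\in B).\tag{4}$$

**Measures that produce the targets.** Let $\kappa=\log n$, write $\delta_x$ for a unit mass at $x$, and put
$$\omega_t=\delta_0-e^{t\kappa^2/2-\kappa\lambda}\sum_i\delta_{t\kappa e_i}.$$
Completing the square gives $\omega_t*G_t=G_tH$.

Let $K=(\bigcup\mathcal B)^2$ and let $\delta>0$ be small. The *gap* of $\theta=(t,t')$ is $|t-t'|$. For $\theta\in A\times B$, define
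$$\nu_\theta=\begin{cases}\mu^0&\text{if the gap is less than }\delta,\\ s_{AB}\,\omega_t&\text{otherwise, if $B$ is live},\\ \delta_0&\text{otherwise, if $B$ is dead}.\end{cases}$$
Call $\theta,\xi\in K$ *close* if $\|\theta-\xi\|_\infty<\delta$, or if both have gap less than $\delta$.

We claim that $\delta,\gamma>0$ can be chosen so that, for every $\xi=(a,b)\in A\times B$, with probability at least $1-5\eta$,
$$g_{AB}(X_b)\,(\nu_\theta*G_a)(X_b)\ge\gamma\quad\text{for all $\theta$ close to $\xi$}.\tag{5}$$
Take $3\delta$ smaller than the distance between any two blocks. There are two kinds of close $\theta$.

- If $\theta=(t,t')$ has gap at least $\delta$, then $\theta\in A\times B$ and $|t-a|<\delta$. By Lemma A.1, outside an event of probability $\eta$, the point $X_b$ lies in a fixed ball and $|G_aH|(X_b)$ is bounded below. On that ball $G_a$ is bounded below, and $\omega_t*G_a-G_aH\to0$ uniformly as $\delta\to0$. This gives (5) for all such $\theta$ at once.
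- If $\theta$ has gap less than $\delta$, then $\nu_\theta=\mu^0$ and $|a-b|<3\delta$, so $A=B$. For small $\delta$, the laws of $X_a$ and $X_b$ are within $\eta$ in total variation. By (4) at level $a$, we have $f_a^0(X_b)=g_{AB}(X_b)$ outside an event of probability $3\eta$. Lemma A.1 bounds $|\mu^0*G_a|(X_b)$ below outside a further event of probability $\eta$.

This proves the claim.

**Selecting a measure from the two noise levels.** For $v\in[-1,1]$ and $\xi=(a,b)$, let
$$\ell(v,\xi)=-\log(3+v+a)-\frac{3+b}{3+v+a}.$$
Then
$$\partial_v\ell=\frac{b-a-v}{(3+v+a)^2},\qquad\partial_v^2\ell\le\frac12 .$$
So $\ell(\cdot,\xi)$ has the unique maximizer $v_1(\xi)=b-a$. The function $\ell(v,\xi)-v^2$ is strictly concave, increasing at $-1$ and decreasing at $1$. Its unique maximizer $v_2(\xi)$ is continuous in $\xi$ and satisfies
$$2v_2(3+v_2+a)^2=v_1-v_2 .$$
Thus $v_2=0$ exactly when $a=b$. When $v_2\ne0$, this equation recovers $a$, and hence $b$, from $(v_1,v_2)$. Define
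$$S(\theta,\xi)=\ell(v_1(\theta),\xi)+\ell(v_2(\theta),\xi)-v_2(\theta)^2 .$$
It follows that $S(\theta,\xi)\le S(\xi,\xi)$, with equality only if $\theta=\xi$ or both points lie on the diagonal.

The pairs in $K^2$ that are not close form a compact set. On this set, $S(\theta,\xi)\le S(\xi,\xi)-2\tau$ for some $\tau>0$. By uniform continuity, there is a finite $\Theta\subset K$ such that each $\xi\in K$ has a $\theta\in\Theta$ with $S(\theta,\xi)\ge S(\xi,\xi)-\tau$. Such a $\theta$ must be close to $\xi$. All diagonal points give the same function $S(\theta,\cdot)$, so we may assume that $\Theta$ contains exactly one diagonal point $\theta_0$.

**The problem.** On $\mathbb R^n\times\mathbb R^k\times\mathbb R^k$, consider
$$\sum_{\theta\in\Theta}e^{-kv_2(\theta)^2/2}\;\nu_\theta\otimes\mathcal N\big(0,(3+v_1(\theta))I_k\big)\otimes\mathcal N\big(0,(3+v_2(\theta))I_k\big).$$
Expand each $\nu_\theta$ into its atoms. Label each resulting component by the sign of its coefficient, and give it probability proportional to the absolute value of that coefficient. The signed measure of this problem is a positive multiple of the displayed sum.

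As $k\to\infty$, the components from $\theta_0$ have total probability tending to one. They form the base problem with two independent $\mathcal N(0,3I_k)$ vectors appended. After adding noise of variance $b$, each appended vector has squared norm $k(3+b+o(1))$ with probability $1-o(1)$. On this event, the score at the noisy input is a positive multiple of
$$\sum_{\theta\in\Theta}(\nu_\theta*G_a)(X_b)\,\exp\!\Big(\frac k2\big[S(\theta,\xi)+o(1)\big]\Big),$$
uniformly in $\xi=(a,b)\in K$.

Suppose that (5) holds. All terms close to $\xi$ then have sign $g_{AB}(X_b)$. The factors $\nu_\theta*G_a$ are uniformly bounded, so one close term exceeds the total size of the terms that are not close by a factor of at least $e^{k\tau/2-o(k)}$. In particular the score is nonzero, so $\mu\ne0$.

The trained classifier therefore outputs $g_{AB}(X_b)$ with probability at least $1-5\eta-o(1)$. By (3), for large $k$ it outputs $s_{AB}Y$ in the live case, and $1$ in the dead case, with probability at least $1-7\eta$. The two expectations in the lemma are twice the corresponding failure probabilities. Finally, $\mathbb EY\to\eta$. ∎

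**Proof of Theorem 4.1.** Statement 3 implies statement 1, which implies statement 2 by Proposition 2.1. Assume (1). By Lemma A.3, it suffices to find, for every $\varepsilon>0$, a problem with $\mu\ne0$ that fits $F$ within $\varepsilon$ and has $U\le u+\varepsilon$.

**The case $u=0$.** By (1), the function $m(b)=F(b,b)$ is nondecreasing, and
$$2m(b)\le m(b)+F(a,b)\le1.$$
Take $N$ large, and choose $\delta$ and $\mathcal B_j$ as in the proof of Theorem 4.3. Declare $B\in\mathcal B_j$ dead if $2m(\min B)\ge j/N$. Since $m$ is nondecreasing, this agrees with some threshold $b_*$. For live $B$, set
$$s_{AB}=-1\iff m(\min B)+F(\min A,\min B)\ge j/N.$$
Then $s_{BB}=1$, so Lemma C.1 applies. Let $P_j$ be the resulting problem with $\eta=1/N$.

Fix $(a,b)$. It lies in a product of blocks for all but at most two indices $j$. Up to errors $O(1/N)$, the indices divide as follows.

| Fraction of indices | Margin at $(a,b)$ |
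|---|---|
| $2m(b)$ | $+1$ or $-1$, with equal probability |
| $F(a,b)-m(b)$ | $-1$ |
| $1-F(a,b)-m(b)$ | $+1$ |

By Lemma A.2, an equal mixture fits $F$ within $O(1/N)$ and has dissent $O(1/N)$.

**The case $u=1/2$.** The dissent is always at most $1/2$. Use the problem from the proof of Theorem 4.3, with any continuous values at $a=0$.

**The case $0<u<1/2$.** Define the continuous functions
$$m(b)=\max_{a_0\le t\le b}\big(F(t,t)-2u\big)_+,\qquad F_1(a,b)=\max\{m(b),\,F(a,b)-2u\},\qquad F_2=F-F_1 .$$
Inequality (1) gives $m(b)\le F(a,b)\le1-m(b)$. Taking $a=b=t$ in (1) gives $2F(t,t)\le1+2u$, and hence $2m\le1-2u$. Therefore
$$F_1(b,b)=m(b),\qquad m(b)\le F_1(a,b)\le1-2u-m(b),\qquad0\le F_2\le2u .$$
Since $m$ is nondecreasing, $F_1/(1-2u)$ satisfies (1) with $u=0$. Also, $F_2/(2u)$ takes values in $[0,1]$.

Fit these two functions using the preceding cases, and mix the two problems with weights $1-2u$ and $2u$. By Lemma A.2, the mixture fits $F$ arbitrarily well. Its dissent exceeds $2u\cdot\frac12=u$ by at most an arbitrarily small amount. ∎

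## D Proof of Theorem 4.4

Put $\Lambda=(\pi/\zeta)^2$ and divide all lengths by $\sqrt\Lambda$. Noise of variance $t$ now has variance $t/\Lambda$, and the periodic stripes become $\operatorname{sgn}\sin\Lambda x$. For a phase $\phi$, write
$$\sigma_\phi(x)=\operatorname{sgn}\sin(\Lambda x+\phi(x)).$$
Limits in this appendix are as $\Lambda\to\infty$.

**Lemma D.1.** *Let $r>2$ and $t\in J$. Let $\phi$ be holomorphic on $|\operatorname{Im}z|<r$, bounded there by $C$, and real on $\mathbb R$. For large $\Lambda$ there is $\tilde\phi$, holomorphic on $|\operatorname{Im}z|<r-2$ and real on $\mathbb R$, such that*
$$\tilde\phi(z)=\tfrac12\big[\phi(z+it)+\phi(z-it)\big]+o(1)$$
*and, for real $x$,*
$$(\sigma_\phi*G_{t/\Lambda})(x)=e^{-\Lambda t/2}\rho(x)\sin\big(\Lambda x+\tilde\phi(x)\big),\qquad\rho(x)\ge e^{-C}/2.\tag{6}$$
*The threshold for $\Lambda$ and the bound on the $o(1)$ term depend only on $C$ and $a_0$.*

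*Proof.* For odd $k\in\mathbb Z$ and $|\operatorname{Im}z|<r-2$, define
$$c_k(z)=e^{\Lambda t/2}\int e^{ik(\Lambda y+\phi(z+y))}G_{t/\Lambda}(y)\,dy,\qquad W(\theta,z)=\sum_{k\text{ odd}}\frac{e^{ik\theta}c_k(z)}{2ik}.$$
The symmetric partial sums of the Fourier series of $\operatorname{sgn}\sin$ are uniformly bounded. By dominated convergence,
$$(\sigma_\phi*G_{t/\Lambda})(x)=\tfrac4\pi\,e^{-\Lambda t/2}\,W(\Lambda x,x).$$

**Leading terms.** Shift the contour in $c_k$ from $y$ to $y\pm it$, where $\pm$ is the sign of $k$. This gives
$$c_k(z)=e^{-(|k|-1)\Lambda t}\int e^{i(k\mp1)\Lambda y+ik\phi(z+y\pm it)}G_{t/\Lambda}(y)\,dy .$$
Hence $|c_k|\le e^{|k|C-(|k|-1)\Lambda t}$. Cauchy's estimate gives $|\phi'|\le C$ on $|\operatorname{Im}z|<r-1$, so $c_{\pm1}(z)=e^{\pm i\phi(z\pm it)}+O(\Lambda^{-1/2})$. Uniformly for $|\operatorname{Im}\theta|\le C+3$, we obtain
$$W(\theta,z)=A(z)\sin(\theta+m(z))+o(1),$$
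where
$$m(z)=\tfrac12[\phi(z+it)+\phi(z-it)],\qquad A(z)=e^{i[\phi(z+it)-\phi(z-it)]/2}.$$
Here $e^{-C}\le|A|\le e^C$. For real $z$, the number $m(z)$ is real and $A(z)>0$.

**Zeros.** By Rouché's theorem, $W(\cdot,z)$ has exactly one zero in the disc $|\theta+m(z)|<2$, and it is simple. Call it $-\tilde\phi(z)$. Then $\tilde\phi=m+o(1)$, and $\tilde\phi$ is holomorphic by the implicit function theorem. For real $z$ we have $W(\bar\theta,z)=\overline{W(\theta,z)}$, so the zero is real by uniqueness.

The quotient $W(\theta,z)/\sin(\theta+\tilde\phi(z))$ is holomorphic in the disc. It equals $A(z)+o(1)$ on the boundary, and hence inside by the maximum principle. It is also $\pi$-periodic in $\theta$, and for real $z$ the disc contains a real interval of length $4>\pi$. So the quotient is at least $e^{-C}/2$ for all real $\theta$ and $z$. This proves (6). ∎

**Proof of Theorem 4.4.** Take $N$ to be a large absolute multiple of $\lceil1/\varepsilon\rceil$, and put $T=\pi N$. The rescaled domain is $[0,N]$.

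**Choosing the phase.** Extend $F$ to a continuous map $[0,1]\to[0,1]$. Define $Q(s)=\pi F(0)s/b$ on $[0,b]$, and recursively set
$$Q(s)=2\pi F(s-b)-Q(|s-2b|)\qquad(b<s\le1+b).$$
Then $Q$ is continuous, $Q(0)=0$, and
$$Q(a+b)+Q(|a-b|)=2\pi F(a)\qquad(0\le a\le1).\tag{7}$$

Choose a small $\delta$ such that $Q$ varies by at most $1/N$ on intervals of length $\delta$. Choose disjoint closed intervals $I_1,\dots,I_N\subset[0,N]$ of length $1-1/N$. For each block $B$ of $E_j^\delta\cap[0,1+b]$, assign the value $Q(\min B)$ to
$$\{x\pm is:\ x\in I_j,\ s\in B\}.$$
These sets form a finite disjoint union of closed rectangles. By Runge's theorem, some real polynomial $p$ is within $1/N$ of the assigned values.

For small $\lambda>0$, the function $\phi(z)=p(\sin(\lambda z)/\lambda)$ is within $2/N$ of these values. It is entire, real on $\mathbb R$, bounded on $|\operatorname{Im}z|<6$, and independent of $\Lambda$. Each $s\in[0,1+b]$ is missed by at most one $E_j^\delta$, so
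$$|\phi(x\pm is)-Q(s)|\le3/N\quad\text{outside a fraction $2/N$ of }x\in[0,N].\tag{8}$$

Let $Y=\sigma_\phi(X)$. Consecutive jumps are $\pi/(\Lambda+O(1))$ apart, which gives property 2.

**Computing the risk.** For now, extend the labels by $\sigma_\phi$ to the whole line. Apply Lemma D.1 with $t=a$ and then with $t=b$. If $a=0$, apply it only once. Uniformly in $a\in\{0\}\cup J$, the smoothed classifier is $\sigma_{\psi_a}$, where
$$\psi_a(x)=\frac14\sum_{\pm,\pm}\phi(x\pm ia\pm ib)+o(1).$$
By (7) and (8), outside a fraction $O(1/N)$ of $[0,N]$,
$$\psi_a(x)=\pi F(a)+O(1/N)+o(1),\qquad\phi(x)=O(1/N).$$
The constants in these $O(1/N)$ terms are absolute.

By Cauchy's estimate, the derivatives of $\phi$ and $\psi_a$ on $\mathbb R$ are bounded uniformly in $\Lambda$ and $a$. For any two such phases $\phi_1,\phi_2$, freezing them on each interval of length $2\pi/\Lambda$ gives
$$\mathbb P\big(\sigma_{\phi_1}(X)\ne\sigma_{\phi_2}(X)\big)=\frac1{\pi N}\int_0^N\operatorname{dist}(\phi_1-\phi_2,\,2\pi\mathbb Z)\,dx+o(1).$$
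The pair $(\phi,0)$ gives property 3. The pair $(\psi_a,\phi)$ gives risk $F(a)+O(1/N)+o(1)$.

**The endpoints.** It remains to undo the extension. In either model, up to a positive factor, training convolves a function that is bounded by one and equals $\sigma_\phi$ on $[0,N]$. On $[4,N-4]$, the actual score thus differs from the whole-line score by $O(e^{-8\Lambda})$.

By (6), their signs can differ there only where the sine factor is $O(e^{-7\Lambda})$. Its argument has derivative $\Lambda+O(1)$, so this set has measure $O(e^{-7\Lambda})$. For $a=0$ the two base classifiers agree on $[0,N]$.

On $[8,N-8]$, the two votes therefore differ by $O(\sqrt\Lambda\,e^{-7\Lambda})$. Using (6) again, the predictions differ there on a set of measure $O(e^{-6\Lambda})$. The rest of the domain has probability $16/N$. Hence $R(a,b)=F(a)+O(1/N)+o(1)$, uniformly in $a$ and in both models. This is property 4. ∎
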